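# Optimal Structural Module Extraction via Autarkies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Practical techniques for extracting ontology modules, such as syntactic locality and the datalog approach of Armas Romero et al. (2015), often keep unnecessary axioms. We ask how far any technique of this kind can be improved. An extractor is *structural* if its modules lose no axioms when the ontology or signature grows, or when predicates are identified. For disjunctive existential rules without constants or built-in equality, we characterise the least structural extractor for model, query, fact, $\mathcal{ALC}$-concept and equality-free first-order inseparability, using entailment over two copies of the vocabulary. For model inseparability, the datalog module attains this optimum on all Horn ontologies. For query and fact inseparability, there are $\mathcal{EL}$ ontologies on which every correct datalog module exceeds the optimum by an arbitrarily large factor. On normalised $\mathcal{EL}^+_\bot$ ontologies, we recover the optimum for these two relations from the same materialisation. We also give tight complexity bounds. For normalised $\mathcal{ALCHI}$, membership in the optimal module is coNP-complete under model inseparability and ExpTime-complete under the other four relations.

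## 1 Introduction

A module of an ontology $\mathcal T$ for a signature $\Sigma$ is a subset of $\mathcal T$ with the same relevant consequences over $\Sigma$. An inseparability relation says which consequences are relevant. Recognising modules is hard: model inseparability is undecidable for $\mathcal{EL}$ (Konev et al. 2013), and concept inseparability is 2ExpTime-hard for $\mathcal{ALC}$ (Ghilardi, Lutz, and Wolter 2006). Methods that aim at minimal modules therefore restrict the ontology language or accept high worst-case cost (Gatens, Konev, and Wolter 2014; Koopmann and Chen 2020; Yang et al. 2023).

The usual alternative is a syntactic approximation such as locality (Cuenca Grau et al. 2008). Armas Romero et al. (2015; 2016) gave a general scheme for such approximations. They strengthen $\mathcal T$ to a datalog program, run it on some initial facts, and keep the rules that support a relevant fact. The parameters form a *module setting*. They prove some of their settings optimal, but only in comparison with other uniformly chosen settings. This leaves open how much is lost by the reduction to datalog itself.

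In this paper, we compare datalog modules with all extractors, computable or not, that satisfy one condition: adding axioms, enlarging $\Sigma$ and identifying predicates never removes an axiom from the module. We call these extractors *structural*. They include syntactic locality and the datalog settings for model, query and fact inseparability. Each of these relations has a least structural extractor, whose definition quantifies over all ways of splitting the predicates of $\mathcal T$ into copies.

Our main theorem shows that *two copies suffice*. It holds for ontologies of rules without constants or built-in equality, and for every first-order query language closed under a simple syntactic operation. It has three consequences.

1. For model inseparability and Horn ontologies, no structural extractor improves on the datalog module.
2. For query and fact inseparability, even a setting tailored to the input can be arbitrarily far from the optimum. For normalised $\mathcal{EL}^+_\bot$, a modified notion of support gives the optimum in polynomial time.
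3. For normalised $\mathcal{ELH}_\bot$ and $\mathcal{ALCHI}$, the optimum is no harder to compute than satisfiability, for all five relations that we study.

Our main tool comes from propositional logic. An *autarky* is a partial assignment that satisfies every clause it touches (Monien and Speckenmeyer 1985). The clauses touched by no autarky form the *lean kernel*, and they are exactly those used in resolution refutations (Kullmann 2000; 2003). Szeider (2003) studied homomorphisms of clause sets. For propositional clauses and empty $\Sigma$, our characterisation essentially follows from this work. Autarkies have been extended to quantified Boolean formulas (Kullmann and Shukla 2019).

In description logic, the closest work is by Peñaloza et al. (2017), who define lean kernels relative to a calculus and a given consequence. Our kernels depend on no calculus, cover a whole query language, and come with an optimality guarantee. Other abstract properties of extractors are studied by Nolte and Schneider (2021).

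Full proofs are given in the appendix.

## 2 Preliminaries

**Ontologies.** A *signature* is a finite set of predicates. A *rule* is a sentence
$$\forall\mathbf x.[\beta\to\delta_1\vee\dots\vee\delta_n].$$
The *body* $\beta$ is a possibly empty conjunction of atoms. Each *disjunct* $\delta_i$ is a nonempty conjunction of atoms, possibly existentially quantified. The empty head is written $\bot$. Rules contain no constants, function symbols or built-in equality, so an axiomatised equality is an ordinary predicate. We omit body atoms $\top(x)$, and hence a variable in $\mathbf x$ need not occur in $\beta$.

A *TBox* is a finite set of rules. Rules are compared atom by atom, up to the names of variables. A rule is *Horn* if $n\le1$, and *datalog* if its head is $\bot$ or a single unquantified atom. It is *guarded* if $|\mathbf x|\le1$ or some body atom contains all of $\mathbf x$.

Description logic (DL) TBoxes are always normalised and read as rules, and their signatures consist of concept and role names. The rules of $\mathcal{EL}^+_\bot$ are:

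- (N1) $A_1\sqcap\dots\sqcap A_k\sqsubseteq B$ and $A_1\sqcap\dots\sqcap A_k\sqsubseteq\bot$, with $k\ge0$;
- (N2) $A\sqsubseteq\exists R.B$;
- (N3) $\exists R.A\sqsubseteq B$, read as $R(x,y)\wedge A(y)\to B(x)$;
- (N4) $R\sqsubseteq S$;
- (N5) $R\circ R'\sqsubseteq S$, read as $R(x,y)\wedge R'(y,y')\to S(x,y')$.

The logic $\mathcal{ELH}_\bot$ uses (N1)–(N4), and $\mathcal{ELI}_\bot$ uses (N1)–(N3) with inverse roles. The logic $\mathcal{ALCHI}$ uses (N1)–(N4) with inverse roles and with disjunctions of concept names in the head of (N1).

**Inseparability.** A *query language* $L$ assigns to each $\Sigma$ a set $L(\Sigma)$ of first-order $\Sigma$-sentences, closed under equivalence. We require $\sigma(L(\Sigma'))\subseteq L(\Sigma)$ for every arity-preserving map $\sigma:\Sigma'\to\Sigma$. Two TBoxes are *$L$-inseparable* for $\Sigma$ if they entail the same sentences of $L(\Sigma)$. We use five languages:

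- $L_{\mathsf m}$, first-order logic with equality;
- $L_{\mathsf e}$, first-order logic without equality;
- $L_{\mathsf q}$, rules;
- $L_{\mathsf f}$, datalog rules;
- $L_{\mathsf a}$, $\mathcal{ALC}$ concept inclusions.

The languages $L_{\mathsf q}$ and $L_{\mathsf f}$ give *query* and *fact inseparability* (Armas Romero et al. 2015). Two TBoxes are *model inseparable* if their models have the same $\Sigma$-reducts. A *justification* of $\varphi$ in $\mathcal T$ is a minimal subset of $\mathcal T$ entailing $\varphi$.

**Datalog Modules.** A *module setting* $\chi=\langle\theta,\mathcal A_0,\mathcal A_r\rangle$ consists of a map $\theta$ from existential variables to constants, a finite set $\mathcal A_0$ of $\Sigma$-facts, and a finite set $\mathcal A_r$ of *relevant* facts. Different rules use different existential variables.

The program of $\chi$ contains $\beta\to\gamma\theta$ for each rule of $\mathcal T$ with body $\beta$ and each atom $\gamma$ in its head. It also contains the rules with head $\bot$. Variables missing from $\beta$ range over a fixed constant $*$ and the constants of the facts obtained so far. The *materialisation* is the set of facts derivable from $\mathcal A_0$. The module $\mathcal M^\chi$ consists of the rules of $\mathcal T$ that contribute a datalog rule to some proof tree of a relevant fact.

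In the following settings, $\mathcal A_0=\{P(*,\dots,*)\mid P\in\Sigma\}$ and $\bot$ is relevant.

| | $\theta(y)$ | other relevant facts |
|---|---|---|
| $\chi_{\mathsf m}$ | $*$ | $\mathcal A_0$ |
| $\chi_{\mathsf q}$ | a fresh constant $c_y$ | all $\Sigma$-facts over $*$ and the $c_y$ |
| $\chi_{\mathsf f}$ | a fresh constant $c_y$ | $\mathcal A_0$ |

They yield model, query and fact inseparable modules, respectively (Armas Romero et al. 2015).

## 3 Optimal Structural Modules

### 3.1 Overview and Main Intuitions

Let $\Sigma=\{A,D\}$ and, for $n\ge1$, let $\mathcal T_n$ consist of the following $n+5$ rules.
$$
\begin{array}{ll@{\qquad}ll}
(r_1)&A\sqsubseteq C&(s_0)&A\sqsubseteq\exists S.X_1\\
(r_2)&C\sqsubseteq\exists R.B&(s_j)&X_j\sqsubseteq X_{j+1}\quad(1\le j<n)\\
(r_3)&\exists R.B\sqsubseteq F&(s_n)&X_n\sqsubseteq C\\
(r_4)&A\sqcap F\sqsubseteq D
\end{array}
$$
Rules $r_1$–$r_4$ entail $A\sqsubseteq D$, and the $s_j$ add nothing about $\Sigma$. Nevertheless, $\chi_{\mathsf q}$ keeps every rule. Let $c$ and $d$ be the constants for $r_2$ and $s_0$. The fact $B(c)$ is needed for $D(*)$, and it can be derived from $C(d)$ as well as from $C(*)$. A proof can thus enter $c$ from one predecessor and leave towards another.

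We could repair this defect, but we would not know whether others remain. To show that a rule *cannot* be dropped, we split the predicates of $\mathcal T$ into copies so that a copy of the rule becomes indispensable. To show that it *can* be dropped, we give a partial interpretation that satisfies the rule and leaves $\Sigma$ undecided. We will see that exactly one of these certificates always exists.

### 3.2 The Notion of Structural Extractor

**Definition 1.** An *extractor* $\mathcal E$ maps each pair $(\mathcal T,\Sigma)$ to a subset of $\mathcal T$. It is *$L$-sound* if this subset is always $L$-inseparable from $\mathcal T$ for $\Sigma$.

A *morphism* $\sigma:(\mathcal T',\Sigma')\to(\mathcal T,\Sigma)$ is an arity-preserving map on predicates with $\sigma(\mathcal T')\subseteq\mathcal T$ and $\sigma(\Sigma')\subseteq\Sigma$. The extractor is *structural* if $\sigma(\mathcal E(\mathcal T',\Sigma'))\subseteq\mathcal E(\mathcal T,\Sigma)$ for every morphism $\sigma$. ⋄

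The name is borrowed from structural consequence relations (Łoś and Suszko 1958).

**Proposition 2.** *The extractors given by $\chi_{\mathsf m}$, $\chi_{\mathsf q}$ and $\chi_{\mathsf f}$ are structural. So are syntactic $\bot$-, $\top$- and $\top\!\bot^*$-locality on rules.*

The condition is a real restriction. For $\Sigma=\{A\}$, an $L_{\mathsf f}$-sound structural extractor must keep $\{A\sqsubseteq X,\ X\sqsubseteq A\}$, since this is an image of $\{A_1\sqsubseteq X,\ X\sqsubseteq A_2\}$. Our optimality results therefore do not cover methods that detect tautologies. These include semantic locality and the datalog setting for implication inseparability, which ignores $A\sqsubseteq A$.

**Definition 3.** A rule $r'\in\mathcal T'$ is *essential* for $\varphi$ if $\mathcal T'\models\varphi$ and $\mathcal T'\setminus\{r'\}\not\models\varphi$. The *kernel* $\mathcal K_L(\mathcal T,\Sigma)$ consists of all rules $\sigma(r')$ such that $\sigma:(\mathcal T',\Sigma')\to(\mathcal T,\Sigma)$ is a morphism and $r'\in\mathcal T'$ is essential for a sentence of $L(\Sigma')$. We write $\mathcal K_z$ for $\mathcal K_{L_z}$. ⋄

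**Proposition 4.** *$\mathcal K_L$ is the least $L$-sound structural extractor. The kernel contains all justifications of sentences in $L(\Sigma)$. It is also depleting: its complement in $\mathcal T$ is $L$-inseparable from $\emptyset$.*

The proof uses only TBoxes that map into $\mathcal T$. The kernel is therefore also least among extractors defined only on Horn TBoxes, on guarded TBoxes, or on one of our DLs.

### 3.3 Two Copies Suffice

Definition 3 places no bound on $\mathcal T'$. We now replace it by a single TBox.

**Definition 5.** Give each predicate $P$ two copies, $P^\circ$ and $P^\bullet$, and let $\hat\Sigma$ be the set of copies of predicates in $\Sigma$. A *labelling* of a rule chooses $\circ$ or $\bullet$ for each body atom and for each disjunct, and replaces predicates by the chosen copies. All atoms of a disjunct receive the same label. The *critical* labelling uses $\circ$ throughout the body and $\bullet$ throughout the head.

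For $r\in\mathcal T$, the TBox $\mathcal T^r$ consists of the critical labelling of $r$ and all non-critical labellings of rules in $\mathcal T$. The *neutral point* $\mathcal O$ is the one-element interpretation in which every $P^\circ$ is full and every $P^\bullet$ is empty. ⋄

One may read $P^\circ$ as "possibly $P$" and $P^\bullet$ as "certainly $P$". The neutral point satisfies every rule of $\mathcal T^r$ except the critical one. We need a corresponding operation on queries.

**Definition 6.** For $\varphi$ in negation normal form, define $\varphi^+$ and the *derivative* $\partial\varphi$ as follows, where $Q\in\{\exists,\forall\}$.

| $\varphi$ | $\varphi^+$ | $\partial\varphi$ |
|---|---|---|
| $P(\mathbf x)$ | $P^\circ(\mathbf x)\vee P^\bullet(\mathbf x)$ | $P^\bullet(\mathbf x)$ |
| $\neg P(\mathbf x)$ | $\neg P^\bullet(\mathbf x)$ | $\neg P^\circ(\mathbf x)$ |
| $\top$, $\bot$, $x=y$ | $\varphi$ | $\bot$ |
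| $x\ne y$ | $\top$ | $x\ne y$ |
| $\varphi_1\vee\varphi_2$ | $\varphi_1^+\vee\varphi_2^+$ | $\partial\varphi_1\vee\partial\varphi_2$ |
| $\varphi_1\wedge\varphi_2$ | $\varphi_1^+\wedge\varphi_2^+$ | $(\partial\varphi_1\wedge\varphi_2^+)\vee(\varphi_1^+\wedge\partial\varphi_2)$ |
| $Qx.\varphi_1$ | $Qx.\varphi_1^+$ | $Qx.\partial\varphi_1$ |

A language $L$ is *closed under derivatives* if each sentence of $L(\Sigma)$ is equivalent to a $\Sigma$-sentence $\varphi$ in negation normal form with $\partial\varphi\in L(\hat\Sigma)$. ⋄

The clause for conjunction is the product rule familiar from semi-naive datalog evaluation.

**Proposition 7.** *The five languages $L_z$ are closed under derivatives. So are atomic implications $A(\mathbf x)\to B(\mathbf x)$, $\mathcal{ALCI}$ concept inclusions, and the finite-variable fragments of first-order logic.*

**Theorem 8.** *Let $L$ be closed under derivatives and let $r\in\mathcal T$. Then $r\in\mathcal K_L(\mathcal T,\Sigma)$ iff $\mathcal T^r$ entails a sentence of $L(\hat\Sigma)$ that is false in $\mathcal O$.*

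### 3.4 Kernels for each Inseparability Relation

The models of $\mathcal T^r$ provide the partial interpretations announced in Section 3.1.

**Definition 9.** A *valuation* has a nonempty domain and gives each ground atom over it a value in $\{0,\frac12,1\}$. Conjunction is evaluated by minimum and existential quantification by maximum. An *instance* of a rule assigns elements to its universal variables. An instance is

- *satisfied* if some body atom has value $0$ or some disjunct has value $1$;
- *untouched* if all body atoms and all disjuncts have value $\frac12$.

A valuation is an *autarky* for $\mathcal T$ if every instance of every rule of $\mathcal T$ is satisfied or untouched. It *discharges* $r$ if all instances of $r$ are satisfied. ⋄

The inseparability relations differ only in how much of $\Sigma$ the autarky must leave undecided.

- **(m)** The domain has one element, and all $\Sigma$-atoms have value $\frac12$.
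- **(e)** All $\Sigma$-atoms have value $\frac12$.
- **(q)** No $\Sigma$-atom has value $1$, and there is an element $*$ with $P(*,\dots,*)=\frac12$ for all $P\in\Sigma$.
- **(a)** There is a nonempty set $Z$ such that, for all $a\in Z$, unary $A\in\Sigma$ and binary $R\in\Sigma$, we have $A(a)=\max_bR(a,b)=\frac12$, and $R(a,b)=\frac12$ implies $b\in Z$.
- **(f$_B$)**, for $B\in\Sigma\cup\{\bot\}$: There is an element $*$ with $P(*,\dots,*)\ge\frac12$ for all $P\in\Sigma$ and, if $B\ne\bot$, with $B(*,\dots,*)=\frac12$.

**Theorem 10.** *Let $r\in\mathcal T$. For $z\in\{\mathsf m,\mathsf e,\mathsf q,\mathsf a\}$, we have $r\notin\mathcal K_z(\mathcal T,\Sigma)$ iff $r$ is discharged by an autarky for $\mathcal T$ satisfying condition $(z)$. We have $r\notin\mathcal K_{\mathsf f}(\mathcal T,\Sigma)$ iff, for each $B\in\Sigma\cup\{\bot\}$, it is discharged by one satisfying $(\mathrm f_B)$.*

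For structural extractors, preserving all models thus costs no more than preserving first-order consequences.

**Corollary 11.** *$\mathcal K_{\mathsf m}$ is the least structural extractor that yields model inseparable modules.*

The inclusions between the languages give $\mathcal K_{\mathsf f}\subseteq\mathcal K_{\mathsf q}\subseteq\mathcal K_{\mathsf e}\subseteq\mathcal K_{\mathsf m}$ and $\mathcal K_{\mathsf a}\subseteq\mathcal K_{\mathsf e}$.

The $\mathcal{ALC}$ kernel can be smaller than every model inseparable module. Let $\mathcal T=\{A\sqsubseteq\exists S.B,\ \exists R.B\sqsubseteq D\}$ and $\Sigma=\{A,D,R\}$. Both rules are essential for
$$(\exists x.A(x))\to\exists y\forall x.(R(x,y)\to D(x)).$$
Yet $\mathcal K_{\mathsf a}(\mathcal T,\Sigma)=\emptyset$. To see this, take $Z=\{a\}$, $A(a)=D(a)=R(a,a)=\frac12$ and $S(a,b)=B(b)=1$, with all other values $0$.

### 3.5 Optimality of Datalog Modules

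We can now measure the datalog settings against the optimum.

**Theorem 12.** *If $\mathcal T$ is Horn, then $\mathcal M^{\chi_{\mathsf m}}=\mathcal K_{\mathsf m}(\mathcal T,\Sigma)$.*

The Horn assumption is needed. For $\mathcal T=\{A\sqsubseteq B\sqcup X\}$ and $\Sigma=\{A,B\}$, the datalog module is $\mathcal T$, but giving $X$ the value $1$ discharges the rule.

For query and fact inseparability, no choice of setting removes the defect from Section 3.1.

**Proposition 13.** *For $\mathcal T_n$ and $\Sigma=\{A,D\}$, both $\mathcal K_{\mathsf q}$ and $\mathcal K_{\mathsf f}$ equal $\{r_1,\dots,r_4\}$. Every module setting $\chi$ with $\mathcal M^\chi\models A\sqsubseteq D$ has $\mathcal M^\chi=\mathcal T_n$.*

Shared Skolem constants are known to cause spurious query matches (see, e.g., Stefanoni, Motik, and Horrocks 2013). Here they cause spurious proofs, which in $\mathcal{EL}^+_\bot$ we can filter out exactly.

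**Definition 14.** Let $\mathcal T$ be in $\mathcal{EL}^+_\bot$, and let $H$ be the common materialisation of $\chi_{\mathsf q}$ and $\chi_{\mathsf f}$. The *derivation graph* is a multigraph on $H\cup\{\top\}$. Each application of a datalog rule in $H$ gives an edge from each premise to the conclusion, labelled by the originating rule of $\mathcal T$. An application without premises gives an edge from $\top$. An edge is

- *descending* if it comes from the datalog rule $A(x)\to B(c_y)$ for (N2);
- *ascending* if it starts at the second premise of (N3) or (N5);
- *level* otherwise.

A path is *valley-free* if no ascending edge occurs anywhere after a descending edge. ⋄

**Theorem 15.** *Let $\mathcal T$ be a normalised $\mathcal{EL}^+_\bot$ TBox and $z\in\{\mathsf q,\mathsf f\}$. Then $\mathcal K_z(\mathcal T,\Sigma)$ is the set of rules that label an edge of a valley-free path ending in a relevant fact of $\chi_z$.*

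Allowing all paths gives back $\mathcal M^{\chi_z}$. The graph has polynomial size, and the kernel is found by two backward searches. The first starts at the relevant facts and avoids ascending edges. The second starts at the facts just found and avoids descending edges.

### 3.6 Complexity of the Kernel

**Theorem 16.** *Given $\mathcal T$, $\Sigma$ and $r\in\mathcal T$, deciding whether $r\in\mathcal K_z(\mathcal T,\Sigma)$ has the following complexity. DL TBoxes are normalised, and all decidable entries are completeness results.*

| $z$ | $\mathcal{ELH}_\bot$ | $\mathcal{ELI}_\bot$ | $\mathcal{ALCHI}$ | guarded | arbitrary |
|---|---|---|---|---|---|
| $\mathsf m$ | PTime | PTime | coNP | coNP | coNP |
| $\mathsf e$ | PTime | ExpTime | ExpTime | undecidable | undecidable |
| $\mathsf q,\mathsf f,\mathsf a$ | PTime | ExpTime | ExpTime | 2ExpTime | undecidable |

Model inseparability is the strongest of the five relations, but it has the easiest kernel. The table also limits extensions of Theorem 15. Since PTime ≠ ExpTime, no polynomial-time algorithm computes $\mathcal K_{\mathsf q}$ or $\mathcal K_{\mathsf f}$ once inverse roles are allowed.

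## 4 Conclusion and Future Work

We have determined the best modules that a structural extractor can produce for five inseparability relations. Datalog reasoning attains this optimum for model inseparability on Horn TBoxes. With valley-free support, it also does so for query and fact inseparability on normalised $\mathcal{EL}^+_\bot$ TBoxes.

We have not measured the savings on real ontologies. It also remains to treat built-in equality in TBoxes, and query languages such as $\mathcal{EL}$ concept inclusions, whose derivatives need disjunction.

## A Structural Extractors

*Proof of Proposition 2.* Extend a morphism $\sigma$ to constants by fixing $*$ and sending the constant of each existential variable of $r'$ to that of the corresponding variable of $\sigma(r')$. Then $\sigma$ preserves initial facts, datalog rules and relevant facts. It therefore maps proofs of relevant facts to proofs of relevant facts.

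A rule is non-local for a signature $\Gamma$ in the $\bot$ sense if all its body predicates lie in $\Gamma$. It is non-local in the $\top$ sense if each disjunct mentions a predicate in $\Gamma$. In either sense, if $r'$ is non-local for $\Gamma'$ and $\sigma(\Gamma')\subseteq\Gamma$, then $\sigma(r')$ is non-local for $\Gamma$. The module is built by repeatedly adding rules that are non-local for $\Sigma$ together with the signature of the rules already added. Induction on this process shows that both extractors are structural.

Finally, compositions of structural extractors are structural. On any two given inputs, $\top\!\bot^*$-extraction agrees with one sufficiently long finite composition. ∎

*Proof of Proposition 4.* Morphisms compose, so $\mathcal K_L$ is structural.

Let $\mathcal J\subseteq\mathcal T$ be a justification of $\varphi\in L(\Sigma)$. Every rule of $\mathcal J$ is essential for $\varphi$ in $\mathcal J$, and the identity is a morphism $(\mathcal J,\Sigma)\to(\mathcal T,\Sigma)$. Hence $\mathcal J\subseteq\mathcal K_L(\mathcal T,\Sigma)$, which gives soundness. It also shows that a justification disjoint from the kernel is empty, so the kernel is depleting.

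Let $\mathcal E$ be $L$-sound and structural, and let $\sigma$ and $r'$ be as in Definition 3. Soundness forces $r'\in\mathcal E(\mathcal T',\Sigma')$. Thus $\sigma(r')\in\mathcal E(\mathcal T,\Sigma)$. ∎

## B Two Copies Suffice

*Proof of Proposition 7.* The derivative introduces no new variables, and it introduces no equality into an equality-free formula. This covers $L_{\mathsf m}$, $L_{\mathsf e}$ and the finite-variable fragments.

The derivative of a rule is equivalent to $\beta^\circ\to\bigvee_i\partial\delta_i$. Each $\partial\delta_i$ is built from atoms by $\wedge$, $\vee$ and $\exists$, so this is again equivalent to a rule. If the head is $\bot$ it stays $\bot$, and if it is one atom $\gamma$ it becomes $\gamma^\bullet$. This covers $L_{\mathsf q}$, $L_{\mathsf f}$ and implications.

For $\mathcal{ALC}$ and $\mathcal{ALCI}$, use induction on concepts in negation normal form and the following equivalences, obtained from the standard translation:
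$$
\begin{aligned}
(\exists R.C)^+&\equiv\exists R^\circ.C^+\sqcup\exists R^\bullet.C^+,&(\forall R.C)^+&\equiv\forall R^\bullet.C^+,\\
\partial(\exists R.C)&\equiv\exists R^\bullet.C^+\sqcup\exists R^\circ.\partial C\sqcup\exists R^\bullet.\partial C,&\partial(\forall R.C)&\equiv\forall R^\circ.\partial C.
\end{aligned}
$$
∎

We regard a valuation as an interpretation of the copies, with $P^\circ$ holding at values $\ge\frac12$ and $P^\bullet$ at value $1$. Conversely, every interpretation $\mathcal W$ of the copies gives a valuation $V_{\mathcal W}$. It assigns $1$ where $P^\bullet$ holds, $\frac12$ where only $P^\circ$ holds, and $0$ elsewhere.

**Lemma 17.** *Every autarky for $\mathcal T$ that discharges $r$ is a model of $\mathcal T^r$. If $\mathcal W\models\mathcal T^r$, then $V_{\mathcal W}$ is an autarky for $\mathcal T$ that discharges $r$.*

*Proof.* A satisfied instance is true under every labelling. An untouched instance is true under every non-critical labelling, because a body atom labelled $\bullet$ is false and a disjunct labelled $\circ$ is true. This proves the first claim.

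Now let $\mathcal W\models\mathcal T^r$, and take an instance of $s\in\mathcal T$ that is not satisfied in $V_{\mathcal W}$. Label each body atom $\bullet$ if its value is $1$, and $\circ$ otherwise. Label all disjuncts $\bullet$. This labelled instance is false in $\mathcal W$, so the labelling is critical and $s\ne r$. In particular, all body atoms have value $\frac12$.

Changing the label of one disjunct $\delta_k$ to $\circ$ gives a rule of $\mathcal T^r$. Hence $\delta_k^\circ$ holds in $\mathcal W$, and $\delta_k$ has value $\frac12$. As $k$ was arbitrary, the instance is untouched. ∎

For an interpretation $\mathcal I$ and a valuation $V$, the domain of $\mathcal I\otimes V$ is the product of their domains. We write a tuple of pairs as $(\mathbf d,\mathbf a)$. The atom $P(\mathbf d,\mathbf a)$ holds iff $P(\mathbf a)$ has value $1$, or it has value $\frac12$ and $\mathcal I\models P(\mathbf d)$.

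**Lemma 18.** *If $V$ is an autarky for $\mathcal T$ that discharges $r$ and $\mathcal I\models\mathcal T\setminus\{r\}$, then $\mathcal I\otimes V\models\mathcal T$.*

*Proof.* Suppose that the body of $s\in\mathcal T$ holds at $(\mathbf d,\mathbf a)$. Then no body atom has value $0$ at $\mathbf a$.

If the instance at $\mathbf a$ is satisfied, some disjunct has value $1$. Pairing its witnesses with arbitrary elements of $\mathcal I$ makes it true in the product.

Otherwise the instance is untouched and $s\ne r$. The body then holds at $\mathbf d$ in $\mathcal I$, so some disjunct $\delta_k$ holds there, with witnesses $\mathbf e$. In $V$, the disjunct $\delta_k$ has value $\frac12$, with witnesses $\mathbf b$. Then $(\mathbf e,\mathbf b)$ witnesses $\delta_k$ in the product. ∎

The next lemma is a composition argument in the style of Feferman and Vaught (1959).

**Lemma 19.** *Let $\varphi$ be in negation normal form. Then $\partial\varphi$ is false in $\mathcal O$. If $\mathcal I\otimes V_{\mathcal W}\models\varphi(\mathbf d,\mathbf a)$, then*

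1. *$\mathcal W\models\varphi^+(\mathbf a)$;*
2. *$\mathcal I\not\models\varphi(\mathbf d)$ implies $\mathcal W\models\partial\varphi(\mathbf a)$.*

*Proof.* The derivatives of literals, $\top$ and $\bot$ are false in $\mathcal O$, and each remaining clause of Definition 6 preserves this.

Claim 1 holds for literals by the definition of the product, and it follows for all formulas by induction. For $\forall$, pair each element of $\mathcal W$ with any element of $\mathcal I$.

For Claim 2, we use induction on a formula that is true in the product and false in $\mathcal I$.

- For $P(\mathbf x)$, the atom must have value $1$, so $P^\bullet(\mathbf a)$ holds.
- For $\neg P(\mathbf x)$, the atom must have value $0$, so $P^\circ(\mathbf a)$ fails.
- The cases $\top$, $\bot$ and $x=y$ cannot arise.
- For $x\ne y$, the two pairs have equal first components, so their second components differ.
- For a disjunction, some disjunct is true in the product, and it is false in $\mathcal I$.
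- For a conjunction, both conjuncts are true in the product and one is false in $\mathcal I$. Apply the induction hypothesis to that conjunct and Claim 1 to the other.
- For $\exists x.\varphi_1$, take a witness $(e,b)$. Since $\varphi_1$ fails at $e$ in $\mathcal I$, the formula $\partial\varphi_1$ holds at $b$.
- For $\forall x.\varphi_1$, choose $e$ at which $\varphi_1$ fails in $\mathcal I$. For every $b$, the product satisfies $\varphi_1$ at $(e,b)$. Hence $\partial\varphi_1$ holds at every $b$. ∎

*Proof of Theorem 8.* Suppose that $\mathcal T^r\models\psi$ for some $\psi\in L(\hat\Sigma)$ that is false in $\mathcal O$. Since $\mathcal O$ satisfies all non-critical labellings, the critical labelling of $r$ is essential for $\psi$. Erasing labels is a morphism $(\mathcal T^r,\hat\Sigma)\to(\mathcal T,\Sigma)$. Thus $r\in\mathcal K_L(\mathcal T,\Sigma)$.

Conversely, let $\sigma:(\mathcal S,\Gamma)\to(\mathcal T,\Sigma)$ be a morphism with $\sigma(s)=r$, where $s\in\mathcal S$ is essential for $\varphi\in L(\Gamma)$. We may assume $\partial\varphi\in L(\hat\Gamma)$. Choose $\mathcal I\models\mathcal S\setminus\{s\}$ with $\mathcal I\not\models\varphi$.

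Let $\mathcal W\models\mathcal S^s$. By Lemmas 17 and 18, $\mathcal I\otimes V_{\mathcal W}$ satisfies $\mathcal S$ and hence $\varphi$. By Lemma 19, $\mathcal W\models\partial\varphi$. Therefore $\mathcal S^s\models\partial\varphi$.

Extend $\sigma$ to the copies, preserving labels. Then $\sigma(\mathcal S^s)\subseteq\mathcal T^r$. Substituting predicates preserves entailment, so $\mathcal T^r$ entails $\sigma(\partial\varphi)=\partial(\sigma\varphi)$. This sentence belongs to $L(\hat\Sigma)$ and is false in $\mathcal O$. ∎

## C Kernels for each Inseparability Relation

*Proof of Theorem 10.* Suppose that the stated autarkies exist. They are models of $\mathcal T^r$ by Lemma 17. By Theorem 8, it suffices to show that every sentence of $L_z(\hat\Sigma)$ that is false in $\mathcal O$ is false in one of them.

- Under (m), the $\hat\Sigma$-reduct is isomorphic to that of $\mathcal O$.
- Under (e), induction shows that each equality-free $\hat\Sigma$-formula has, at every tuple, the truth value it has in $\mathcal O$.
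- A rule false in $\mathcal O$ has only $\circ$-atoms in its body and a $\bullet$-atom in each disjunct. Under (q), it fails when all universal variables are mapped to $*$.
- A datalog rule false in $\mathcal O$ has such a body, and its head is $\bot$ or a $B^\bullet$-atom. It fails at $*$ under (f$_\bot$) or (f$_B$), respectively.
- Under (a), relating each element of $Z$ to the element of $\mathcal O$ is a $\hat\Sigma$-bisimulation. Bisimulations preserve $\mathcal{ALC}$ concepts.

Conversely, let $r\notin\mathcal K_z(\mathcal T,\Sigma)$. The following sentences, with $P$ ranging over $\Sigma$, belong to the respective languages and are false in $\mathcal O$:
$$
\begin{aligned}
\psi_{\mathsf e}&=\textstyle\bigvee_P\exists\mathbf x.(\neg P^\circ(\mathbf x)\vee P^\bullet(\mathbf x)),\\
\psi_{\mathsf m}&=\psi_{\mathsf e}\vee\exists x\exists y.\,x\ne y,\\
\psi_{\mathsf q}&=\textstyle\forall x.[\bigwedge_PP^\circ(x,\dots,x)\to\bigvee_P\exists\mathbf y.P^\bullet(\mathbf y)],\\
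\psi_{\mathsf f,B}&=\textstyle\forall x.[\bigwedge_PP^\circ(x,\dots,x)\to B^\bullet(x,\dots,x)].
\end{aligned}
$$
The last head is read as $\bot$ when $B=\bot$. By Theorem 8, some model $\mathcal W$ of $\mathcal T^r$ falsifies the sentence in question. Then $V_{\mathcal W}$ satisfies the required condition, and Lemma 17 applies.

For $z=\mathsf a$, let $A$ and $R$ range over the unary and binary predicates of $\Sigma$, and put
$$G_0=\mathop{\sqcap}_A(A^\circ\sqcap\neg A^\bullet)\sqcap\mathop{\sqcap}_R(\exists R^\circ.\top\sqcap\forall R^\bullet.\bot),\qquad G_{k+1}=G_k\sqcap\mathop{\sqcap}_R\forall R^\circ.G_k.$$
Each inclusion $G_k\sqsubseteq\bot$ is false in $\mathcal O$, so $\mathcal T^r$ entails none of them. By compactness, $\mathcal T^r$ has a model $\mathcal W$ in which $Z=\bigcap_kG_k^{\mathcal W}$ is nonempty. This set witnesses (a) for $V_{\mathcal W}$. ∎

*Proof of Corollary 11.* An autarky for $\mathcal T$ is an autarky for each subset of $\mathcal T$. If $V$ satisfies (m), then $\mathcal I\otimes V$ has, up to isomorphism, the same $\Sigma$-reduct as $\mathcal I$. Starting from a model of the kernel, we can therefore add the remaining rules one at a time, using Theorem 10 and Lemma 18, without changing the $\Sigma$-reduct. So the kernel is model inseparable from $\mathcal T$. Model inseparability implies $L_{\mathsf m}$-inseparability, so the kernel is least by Proposition 4. ∎

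## D Optimality of Datalog Modules

*Proof of Theorem 12.* Over the domain $\{*\}$, give value $0$ to underivable atoms, $\frac12$ to atoms occurring in a proof of a relevant fact, and $1$ to all others. Condition (m) holds.

Consider a rule whose body atoms are all derivable. Its head atoms are then derivable too. If its head is $\bot$ or contains an atom of value $\frac12$, applying the rule gives a proof, or a replacement subproof in a proof, of a relevant fact. In that case the rule lies in $\mathcal M^{\chi_{\mathsf m}}$, its body atoms have value $\frac12$, and its instance is untouched. In every other case the instance is satisfied. By Theorem 10, $\mathcal K_{\mathsf m}(\mathcal T,\Sigma)\subseteq\mathcal M^{\chi_{\mathsf m}}$.

Conversely, let $V$ be an autarky on $\{*\}$ satisfying (m). Since $\mathcal T$ is Horn, induction on proofs shows that every derivable atom has value at least $\frac12$. The root of a proof of a relevant fact is $\bot$ or has value $\frac12$. If a node has this property and is derived by a rule, the instance of that rule is not satisfied. It is therefore untouched, and the children of the node have value $\frac12$. Descending through the proof, we find that $V$ discharges none of its rules. ∎

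We prove Theorem 15 in two parts. Let $N$ consist of $*$ and the constants in $H$, and let $\mathcal M$ be the set of rules described in the theorem. In every rule, $x$ denotes the first universal variable.

*Proof that $\mathcal K_z(\mathcal T,\Sigma)\subseteq\mathcal M$.* Let $U_{\mathsf v}$ be the set of nodes with a valley-free path to a relevant fact. Let $U_{\mathsf d}\subseteq U_{\mathsf v}$ be the set of those with such a path that has no ascending edge. Empty paths are allowed. For an edge $\gamma\to\gamma'$ and $\mu\in\{\mathsf d,\mathsf v\}$:

- (C1) if the edge is level and $\gamma'\in U_\mu$, then $\gamma\in U_\mu$;
- (C2) if it is descending and $\gamma'\in U_{\mathsf d}$, then $\gamma\in U_{\mathsf d}$;
- (C3) if it is ascending and $\gamma'\in U_{\mathsf v}$, then $\gamma\in U_{\mathsf v}$.

In all three cases, the label of the edge lies in $\mathcal M$.

Let $w_\mu(\gamma)$ be $0$ if $\gamma\notin H$, $\frac12$ if $\gamma\in U_\mu$, and $1$ otherwise. Define a valuation on $N\times\{\mathsf d,\mathsf v\}$ by
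$$
\begin{aligned}
A((t,\mu))&=w_\mu(A(t)),\\
R((t,\mu),(u,\mathsf v))&=w_\mu(R(t,u)),\\
R((t,\mu),(u,\mathsf d))&=\lfloor w_\mu(R(t,u))\rfloor.
\end{aligned}
$$
Take an instance that maps $x$ to $(t,\mu)$ and has no body atom of value $0$. Its projection to $N$ has all premises in $H$, and hence all conclusions in $H$. We show that the instance is satisfied, or else is untouched and belongs to a rule in $\mathcal M$.

*Case (N1).* A conclusion outside $U_\mu$ is not $\bot$ and has value $1$. If the conclusion is in $U_\mu$, then (C1) shows that the instance is untouched and the rule is in $\mathcal M$.

*Case (N2).* If $R(t,c_y)\notin U_\mu$ and $B(c_y)\notin U_{\mathsf d}$, the witness $(c_y,\mathsf d)$ gives the head value $1$. Otherwise (C1) or (C2) shows that $A(t)\in U_\mu$ and that the rule is in $\mathcal M$. The witness $(c_y,\mathsf v)$ gives the head a value of at least $\frac12$, so the instance is satisfied or untouched.

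*Cases (N3)–(N5).* If the conclusion is outside $U_\mu$, the head has value $1$. Otherwise the rule is in $\mathcal M$, and its first premise $R(t,u)$ is in $U_\mu$ by (C1). As the corresponding atom has nonzero value, $y$ is mapped to $(u,\mathsf v)$ and that value is $\frac12$. The second premise, if present, is in $U_{\mathsf v}$ by (C3). Its atom thus has value $\frac12$, and in (N5) the variable $y'$ must also be mapped to a $\mathsf v$-copy. The head then has value $\frac12$, so the instance is untouched.

The valuation is therefore an autarky that discharges all rules outside $\mathcal M$. All $\Sigma$-atoms over $(*,\mathsf v)$ have value $\frac12$, which gives every condition (f$_B$). If $z=\mathsf q$, all $\Sigma$-facts of $H$ lie in $U_{\mathsf d}$, so (q) holds as well. Now apply Theorem 10. ∎

*Proof that $\mathcal M\subseteq\mathcal K_z(\mathcal T,\Sigma)$.* Fix a valley-free path to a relevant fact. Let $V$ be an autarky satisfying (q) if $z=\mathsf q$. If $z=\mathsf f$, let it satisfy (f$_B$), where $B$ is the predicate of the last fact, or $\bot$ if that fact is $\bot$. We show that $V$ discharges no rule on the path.

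The distinguished element of $V$, and only that element, *realises* the constant $*$. If $c_y$ is the constant of a rule $A\sqsubseteq\exists R.B_y$, an element $b$ *realises* $c_y$ when $B_y(b)\ge\frac12$. We claim:

> (†) Let $a$ realise $t$. If $A(t)\in H$, then $A(a)\ge\frac12$. If $R(t,u)\in H$, then $R(a,b)\ge\frac12$ for some $b$ realising $u$.

This follows by induction on derivations. For initial facts it is the condition on $V$. For a conclusion $B_y(c_y)$ of (N2) it is the definition of realising. In every other case, the induction hypothesis supplies an instance with $x\mapsto a$ whose body atoms have nonzero values, so its head has value at least $\frac12$. Every constant in $N$ is reachable from $*$ along role facts of $H$, so (†) shows that each has a realiser.

Let $a$ realise $t$. Call $A(t)$ *low at $a$* if $A(a)\le\frac12$. Call $R(t,u)$ *low at $a$* if $R(a,b)\le\frac12$ for every $b$ realising $u$.

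Consider an edge $\gamma\to\gamma'$ labelled $s$, whose application maps $x$ to $t$, and let $a$ realise $t$. Assume one of the following:

- $\gamma'=\bot$;
- the edge is not descending, and $\gamma'$ is low at $a$;
- the edge is descending, and $\gamma'$ is low at every realiser of its argument.

Call an instance of $s$ *matching* if it maps $x$ to $a$, maps the other universal variables to realisers of their constants in the application, and has no body atom of value $0$. By (†), a matching instance exists.

The head of each matching instance is $\bot$ or has value at most $\frac12$. For (N2), this is because a witness of nonzero value realises $c_y$, so the assumption bounds one of the two head atoms. For the other forms it is immediate. Thus no matching instance is satisfied, and $s$ is not discharged. Moreover, all body atoms of matching instances have value $\frac12$. If $\gamma\ne\top$, this has two consequences.

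1. *If the edge is not ascending, $\gamma$ is low at $a$.* This is immediate for unary $\gamma$. For $\gamma=R(t,u)$, every realiser $b$ of $u$ with $R(a,b)\ge\frac12$ extends to a matching instance by (†).
2. *If the edge is ascending, $\gamma$ is low at some realiser of its first argument.* Take the value $b$ of $y$ in a matching instance. For (N3) the claim is immediate. For (N5), let $\gamma=R'(u,u')$. Every realiser $b'$ of $u'$ with $R'(b,b')\ge\frac12$ gives a matching instance, so $\gamma$ is low at $b$.

The last fact of the path is $\bot$ or, by the condition on $V$, is low at every realiser of its first argument. Split the path after its last ascending edge, or at its start if there is none, and walk backwards. The suffix has no ascending edge, so by (1) being low at *every* realiser propagates along it. The prefix has no descending edge, so by (1) and (2) being low at *some* realiser propagates along it. The assumption above is thus met at every edge, and no rule on the path is discharged. Theorem 10 completes the proof of Theorem 15. ∎

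*Proof of Proposition 13.* Let $c$ and $d$ be as in Section 3.1. The only $\Sigma$-facts in $H$ are $A(*)$ and $D(*)$. Neither is reachable from $S(*,d)$, $R(d,c)$ or $F(d)$. A path that uses some $s_j$ and ends in a relevant fact must therefore take the descending edge $C(d)\to B(c)$. All edges leaving $B(c)$ are ascending, so by Theorem 15 no $s_j$ is in either kernel. No proper subset of $\{r_1,\dots,r_4\}$ entails $A\sqsubseteq D$. This set therefore equals both kernels and, by Proposition 4, is the only justification of $A\sqsubseteq D$.

Now let $\chi$ be any setting with $\mathcal M^\chi\models A\sqsubseteq D$, and let $c$ and $d$ be its constants for $r_2$ and $s_0$, which may coincide. Since $r_1\in\mathcal M^\chi$, some fact $A(t)$ is derivable. Since $r_3\in\mathcal M^\chi$, a proof of a relevant fact contains a $B$-fact. This must be $B(c)$, because $B\notin\Sigma$. Replace its subproof by
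$$A(t),\ X_1(d),\ \dots,\ X_n(d),\ C(d),\ B(c).$$
The resulting proof uses every $s_j$, so $\mathcal M^\chi=\mathcal T_n$. ∎

## E Complexity

*Proof of Theorem 16.* We use the following known results on satisfiability.

- For $\mathcal{ELH}_\bot$ and $\mathcal{ALCHI}$ with assertions, it is in PTime and ExpTime, respectively. This remains true with concept products, which can declare a role universal (Rudolph, Krötzsch, and Hitzler 2008).
- It is ExpTime-hard for $\mathcal{ELI}_\bot$, by the hardness of $\mathcal{ELI}$ subsumption (Baader, Brandt, and Lutz 2008).
- For guarded rules it is in 2ExpTime, by the usual translation to the guarded fragment (Grädel 1999), and it is 2ExpTime-hard (Calì, Gottlob, and Kifer 2013).
- It is undecidable for Horn rules (Beeri and Vardi 1981).

In these lower bounds, a database or test individual is encoded by an existential rule with empty body, normalised in the DL case. The goal is encoded by a rule with head $\bot$.

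**Upper bounds.** For $z=\mathsf m$, non-membership is certified by a one-element autarky, which can be checked in polynomial time. For Horn TBoxes, Theorem 12 reduces the problem to propositional datalog and graph reachability.

For the other relations, let $\mathcal S$ consist of

- the inclusions $P^\bullet(\mathbf x)\to P^\circ(\mathbf x)$;
- the critical labelling of $r$;
- all labellings of rules in $\mathcal T$ that differ from the critical one in exactly one label.

This TBox has polynomial size. Given the inclusions, changing further labels only weakens a rule. By Lemma 17, the models of $\mathcal S$ are thus exactly the autarkies that discharge $r$. If $\mathcal T$ is in $\mathcal{ELH}_\bot$, is in $\mathcal{ALCHI}$, or is guarded, the same holds for $\mathcal S$. It remains to express the conditions of Theorem 10.

For (q), assert $P^\circ(*,\dots,*)$ and declare $P^\bullet$ empty, for all $P\in\Sigma$. For (f$_B$), use the same assertions and forbid $B^\bullet(*,\dots,*)$, using a fresh unary predicate that marks $*$. For (e) in the DL cases, declare each $P^\circ$ universal and each $P^\bullet$ empty, for $P\in\Sigma$. For (a), take a fresh concept name $Z$, assert $Z(*)$, and add, for $A,R\in\Sigma$,
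$$Z\sqsubseteq A^\circ,\quad Z\sqcap A^\bullet\sqsubseteq\bot,\quad Z\sqsubseteq\exists R^\circ.Z,\quad Z\sqcap\exists R^\bullet.\top\sqsubseteq\bot,\quad Z\sqsubseteq\forall R^\circ.Z.$$

This proves all upper bounds except (a) for $\mathcal{ELH}_\bot$, where the last axiom is unavailable. Call a role *visible* if the role inclusions of $\mathcal S$ imply that it is contained in some $R^\circ$ with $R\in\Sigma$. Replace the axioms $Z\sqsubseteq\forall R^\circ.Z$ by
$$Z\sqcap A\sqsubseteq\exists S.(B\sqcap Z)$$
for each rule $A\sqsubseteq\exists S.B$ of $\mathcal S$ with $S$ visible.

The old theory entails the new one. Conversely, take a model of the new theory and delete all edges of visible roles that lead from $Z$ to its complement. Role inclusions remain true because subroles of visible roles are visible. Existential restrictions keep a witness by the added axioms, and edges within $Z$ are kept. All other axioms mention roles only in their bodies. The result is a model of the old theory, so the two are equisatisfiable.

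**Lower bounds.** Given a TBox $\mathcal T_0$, form $\mathcal T$ by replacing every head $\bot$ with a fresh atom $G$ and adding the rule $r=(G\to\bot)$. Take $G$ unary in the DL cases and nullary otherwise. The full one-element interpretation satisfies $\mathcal T\setminus\{r\}$. Let $\Sigma=\emptyset$.

Suppose first that $z\ne\mathsf m$, so that the conditions of Theorem 10 are vacuous. A model of $\mathcal T_0$, with $G$ empty, is a $\{0,1\}$-valued autarky discharging $r$. If $\mathcal T_0$ has no model, then $r$ is essential for $\bot$. Thus $r\in\mathcal K_z(\mathcal T,\emptyset)$ iff $\mathcal T_0$ is unsatisfiable.

The same argument with the sentence $\exists x\exists y.\,x\ne y$ shows that $r\in\mathcal K_{\mathsf m}(\mathcal T,\emptyset)$ iff $\mathcal T_0$ has no one-element model. Propositional Horn formulas and arbitrary CNFs can be written with (N1) and its disjunctive version. This gives PTime- and coNP-hardness. The results listed above give all remaining entries except $z=\mathsf e$ for guarded rules.

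For that entry, let $\mathcal T_0$ be Horn. Add to each body of $\mathcal T$ an atom with a fresh predicate that contains all universal variables. The resulting TBox is guarded. Let $\Sigma$ consist of these fresh predicates.

If $\mathcal T_0$ is unsatisfiable, the guarded version of $r$ is essential for the equality-free sentence stating that some $\Sigma$-atom is false. If $\mathcal T_0$ has a model, give value $\frac12$ to its true atoms and to all $\Sigma$-atoms, and value $0$ to the rest, including $G$. Since the rules are Horn, this is an autarky. It satisfies (e) and discharges the guarded version of $r$. Membership in $\mathcal K_{\mathsf e}$ is therefore undecidable for guarded TBoxes. ∎
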